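\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Combining Classifiers Without Unlabeled Data:\\ Correlation Queries Cannot Boost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well an ensemble can be combined by a learner that sees only error rates. The label is the majority vote of at most $k$ unknown classifiers out of $n$, and the data distribution is unknown. Some single classifier has advantage $\Omega(1/k)$ over random guessing. For $k\le n^{1-\Omega(1)}$, we prove that polynomially many adaptive queries of inverse polynomial tolerance improve this guarantee by at most a constant factor. For unrestricted $k$, a constant advantage takes resources $2^{\Omega(n^{2/5})}$, and $2^{\tilde O(\sqrt n)}$ suffice. Hence majority votes and large-margin halfspaces, though weakly evolvable, cannot be evolved distribution-independently in Valiant's model even to error $0.49$.
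\end{abstract}

\noindent\textbf{Keywords:} Ensemble aggregation, correlational statistical queries, evolvability, minimax

\section{Introduction}

Consider an ensemble of $n$ binary classifiers, with the promise that a majority vote over some $k$ of them is always right. We are shown no examples, labeled or unlabeled. We may, however, submit any rule for combining the classifiers and be told its approximate error rate. We may do this repeatedly, choosing each rule in light of the earlier answers. How good a rule can we find?

A small case shows what is at stake. Three classifiers are each reported to be wrong a third of the time. Perhaps their mistakes are disjoint, so that their vote is perfect. Or perhaps they are copies of one rule and the labels are noisy. Balsubramani and Freund \cite{BF15} use this contrast to show the value of unlabeled data, which tell the two situations apart at a glance. But a fourth error rate, that of the vote, would tell them apart too. So further queries can sometimes take the place of unlabeled data. In a large ensemble there are too many votes to try, and the question is whether a clever sequence of queries can still do so.

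This is the basic question about boosting in Valiant's model of evolvability \cite{V09}, where selection sees only the error rates of candidate hypotheses. Feldman \cite{F08} identified that model with learning from correlational statistical queries. He showed that threshold functions of polynomial weight are \emph{weakly} evolvable, with inverse polynomial advantage, without knowledge of the distribution. Answering a question in \cite{FV08}, he later proved that reaching error $\epsilon$ takes resources $n^{\Omega(\log(1/\epsilon))}$, even for conjunctions \cite{F11}. That bound is polynomial for each fixed $\epsilon$. It leaves open whether a weak advantage can always be boosted to a constant one, or even to $99\%$ accuracy. To our knowledge, this has not been ruled out for any class that is weakly evolvable distribution-independently.

We settle this question negatively. For majority votes, a polynomial budget cannot even raise the advantage of the best single classifier by more than a constant factor. The proof has a parallel in the solution of the aggregation game in \cite{BF15}: a list of correlations is worth only as much as the weakest randomized labeling that explains it. We construct noiseless votes whose correlations are explained by labels that are almost fair coins.

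Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:game} formulates the problem as a game and states the main theorem, and Section~\ref{sec:disguise} gives the adversary's strategy. Section~\ref{sec:disc} draws the consequences for evolvability and explains why the subclass of conjunctions, which we do not resolve, is different. Section~\ref{sec:alg} gives a subexponential algorithm. Earlier work is discussed in Section~\ref{sec:rel} and open problems in Section~\ref{sec:conc}. Proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

We identify an example with the vector $x\in\{-1,1\}^n$ of the ensemble's predictions on it. A \textbf{$k$-vote} is a function
\[
f(x)=\sgn\Big(\sum_{i\in S}x_i\Big),\qquad S\subseteq[n],\quad |S|\le k,\quad |S|\text{ odd}.
\]
Examples are drawn from a distribution $\cD$ and labeled by $f$. The \textbf{correlation} of a real function $\phi$ is
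\[
\corr(\phi)=\E_{x\sim\cD}[f(x)\phi(x)].
\]
A function with values in $[-1,1]$ is read as a randomized classifier, whose error rate is $\frac12(1-\corr(\phi))$.

A \textbf{correlation query} is a function $\phi:\{-1,1\}^n\to[-1,1]$. An oracle of \textbf{tolerance} $\tau\in(0,1]$ answers it with a number within $\tau$ of $\corr(\phi)$. A \textbf{$(Q,\tau)$-learner} makes at most $Q\ge1$ such queries and outputs $g:\{-1,1\}^n\to[-1,1]$. It may be adaptive and randomized, and its running time is unrestricted. It knows neither $f$ nor $\cD$.

The baseline is to choose the best single classifier, which we call ERM. Since
\begin{equation}\label{eq:erm}
\sum_{i\in S}\corr(x_i)=\E_\cD\Big|\sum_{i\in S}x_i\Big|\ge1,
\end{equation}
some classifier has correlation at least $1/k$. So $n$ queries of tolerance $1/(4k)$ find one with correlation at least $1/(2k)$.

We write $[a]_+=\max(a,0)$ and set $\sgn(0)=1$. All probability spaces of examples are finite.

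\section{The Correlation Query Game}
\label{sec:game}

The predictor commits to a learner. The adversary then chooses a $k$-vote, a distribution and an oracle. The value of the game is
\begin{equation}\label{eq:game}
V(n,k,Q,\tau):=\sup_{(Q,\tau)\text{-learners}}\ \ \inf_{f,\ \cD,\ \text{oracle}}\ \E\,|\corr(g)|,
\end{equation}
where the expectation is over the learner's coins. The absolute value only helps the predictor, and it lets Markov's inequality turn a bound on $V$ into a bound on the probability of success.

\begin{thm}[Value of the Game]\label{thm:main}
There is an absolute constant $C$ such that, whenever $n\ge4k$,
\[
V(n,k,Q,\tau)\le\frac{C\,d^{5/2}}{k},\qquad\text{where}\quad d=1+\frac{\log(Qk/\tau)}{\log(n/k)}.
\]
\end{thm}

The parameter $d$ is essentially the exponent of the learner's budget. Its two extremes give the following.

\begin{cor}\label{cor:regimes}
\emph{(a)} Fix $c>0$. If $k\le n^{1-c}$, and $Q\ge n$ and $1/\tau\ge4k$ are bounded by a polynomial in $n$, then $V=\Theta(1/k)$.

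\noindent\emph{(b)} A learner that guarantees a constant positive correlation for all votes over $n$ classifiers has $Q/\tau\ge2^{\Omega(n^{2/5})}$.
\end{cor}

In (a) we have $d=O(1)$, and ERM gives the matching lower bound. In (b) we take $k=\lfloor n/4\rfloor$, so that $d=\Omega(n^{2/5})$ and $Qk/\tau\ge4^{d-1}$.

For comparison, recall the game of \cite{BF15}. There the distribution $\nu$ of the examples is known, and the adversary picks randomized labels with means $z(x)\in[-1,1]$, subject to the reported correlations. The value turns out to be the least feasible $\E_\nu|z|$. The adversary's best play is thus to \emph{hedge}, making the labels as noisy as the correlations allow.

Our adversary cannot hedge, because its labels must be those of a vote. In exchange it controls the distribution, and correlations depend only on the product of the distribution and the label. So it can try to make $f\cdot\cD$ look like $z\cdot\nu$ for a hedged labeling $z$. We use the simplest one, $z\equiv\rho$ for a small $\rho>0$. The next lemma records what is needed. It is a variant of the reference-function argument of \cite{F11}.

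\begin{lem}[Imitating a Hedged Labeling]\label{lem:hedge}
Let $\nu$ be a distribution on a finite set $\cY$, let $x:\cY\to\{-1,1\}^n$, and let $\rho,\beta>0$. Suppose that targets $f_s$ and functions $\psi_s:\cY\to\RR$, indexed by a finite set $\cS$, satisfy:
\begin{enumerate}
\item[(i)] $f_s(x(y))\,(1+\psi_s(y))\ge0$ for all $s$ and $y$;
\item[(ii)] $\E_\nu|1+\psi_s|=1/\rho$ for all $s$;
\item[(iii)] $\frac1{|\cS|}\sum_{s}\big(\rho\,\E_\nu[\phi\psi_s]\big)^2\le\beta$ for all $\phi:\cY\to[-1,1]$.
\end{enumerate}
Then for every $(Q,\tau)$-learner there are a target $f_s$, a distribution and an oracle for which
\[
\E\,|\corr(g)|\le\rho+\sqrt\beta+Q\beta/\tau^2.
\]
\end{lem}

The distribution in question is $\rho|1+\psi_s|\,\nu$. Condition (i) makes its labels noiseless, (ii) normalizes it, and (iii) says that a fixed query rarely notices $\psi_s$.

\section{Disguising a Vote}
\label{sec:disguise}

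The main work is to find $\psi_s$. We first hide it from functions of a few variables.

\begin{defn}[Disguise]
Let $F$ be a $\pm1$-valued function on a finite product set, and let $\nu$ be uniform on that set. A real function $\psi$ is a \textbf{disguise} of $F$ of \textbf{degree} $m$ and \textbf{level} $\rho$ if $F\cdot(1+\psi)\ge0$ everywhere, $\E_\nu|1+\psi|=1/\rho$, and $\psi$ is orthogonal under $\nu$ to every function of at most $m$ coordinates.
\end{defn}

A low level requires $1+\psi$ to have large positive and negative parts that nearly cancel. We put them on adjacent level sets of a sum. Let
\begin{equation}\label{eq:F}
y\in\{-L,\dots,L\}^{2m},\qquad u(y)=\sum_{j=1}^{2m}y_j,\qquad F(y)=\sgn\big(2u(y)^2-1\big).
\end{equation}
Then $F=-1$ exactly on the hyperplane $u=0$, which has positive examples on both sides.

\begin{lem}[A Hyperplane Can Be Disguised]\label{lem:disguise}
For integers $m\ge4$ and $L\ge16$, the function $F$ has a disguise $\psi$ of degree $m$ and level $\rho$ with
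\[
\rho\le\frac{2^{15}\sqrt m}{L^2}\qquad\text{and}\qquad\E_\nu[(\rho\psi)^2]\le72L\sqrt m.
\]
\end{lem}

The construction starts from the second difference $\ind{|u|=1}-2\cdot\ind{u=0}$, whose sign never disagrees with $F$. We show that a correction of size $O(L^{-3})$ \emph{at every point} makes it orthogonal to all functions of half the coordinates. We can therefore multiply it by a factor of order $L^3$, and the constant $1$ in $1+\psi$ still absorbs the correction.

Two steps turn this into Theorem~\ref{thm:main}. First, writing each product $y_iy_j$ in unary makes $F$ a vote over $k=8m^2L^2+1$ classifiers, so that $\rho=O(m^{5/2}/k)$. Squaring $u$ makes the vote quadratically large in $L$, but the second difference makes the level quadratically small. This is why the bound matches ERM. Second, we hide each $y_j$ among $B$ independent candidates. A query must then guess more than $m$ of the true variables at once to notice $\psi$, which gives condition (iii) with $\beta\le kB^{-m}$.

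\section{Interpretation and Discussion}
\label{sec:disc}

\subsection{Evolvability}

In Valiant's model \cite{V09}, a hypothesis is repeatedly mutated, and the mutations are selected by their empirical accuracy, each on a fresh sample. We need only the following feature of the model. An \textbf{accuracy-driven process of size $T$} runs for at most $T$ steps and then outputs a classifier $g$. In each step it names a possibly randomized classifier and learns whether that classifier was right on one fresh example. It has no other access to $f$ or $\cD$. An evolutionary algorithm is such a process, with $T$ the total number of examples used.

\begin{cor}[No Evolution to Constant Accuracy]\label{cor:evolve}
Fix $c>0$ and let $k\le n^{1-c}$. For every accuracy-driven process of polynomial size, there are a $k$-vote and a distribution on which $\E|\corr(g)|=O(1/k)$. A process that reaches error $0.49$ with probability $0.01$, for all votes and all distributions, has size $2^{\Omega(n^{2/5})}$.
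\end{cor}

So $k$-votes are not distribution-independently evolvable to any constant error below $1/2$ once $k\to\infty$, however slowly.

Every vote is a halfspace with Euclidean margin at least $\gamma=1/n$. Evolving halfspaces of margin $\gamma$ to constant accuracy therefore takes resources $2^{\Omega(\gamma^{-2/5})}$. When selection uses the quadratic loss of real-valued hypotheses, polynomial resources suffice \cite{F11}. The choice of loss thus makes an exponential difference for this class.

\subsection{The Value of Unlabeled Data}

If $\cD$ is known, the $n$ queries of ERM already suffice. Let $b_i$ be the answer for $x_i$, minus $\tau$. For $\sigma\in[0,1]^n$, let $g_\sigma(x)$ be $\sigma^\top x$ clipped to $[-1,1]$. Clipping moves a number $t$ by $[|t|-1]_+$, so
\[
\corr(g_\sigma)\ge b^\top\sigma-\E_\cD\big[|\sigma^\top x|-1\big]_+ .
\]
This is the slack function bound of \cite{BF15}. Its right side needs no further labels, so the learner can maximize it. By \eqref{eq:erm}, it is at least $1-2k\tau$ when $\sigma$ is the indicator of $S$.

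Knowledge of the unlabeled distribution therefore raises the value of the game, at a polynomial budget, from $\Theta(1/k)$ to nearly $1$. It is observed in \cite{BF15} that ERM is minimax optimal when only the individual error rates are known. Theorem~\ref{thm:main} extends this, up to a constant, to polynomially many adaptively chosen error rates, even when a perfect vote is promised.

\subsection{Conjunctions}

Our construction does not apply to conjunctions, or equivalently to disjunctions. It is still open whether they can be learned to constant accuracy. Lemma~\ref{lem:hedge} does show that a positive answer would have a strong consequence.

An \textbf{Arthur--Merlin protocol} of cost $c$ for the inner product on $\mathbb F_2^N$ is a distribution over unions of at most $2^c$ combinatorial rectangles in $\mathbb F_2^N\times\mathbb F_2^N$. Each pair with inner product $1$ is always covered, and each other pair is covered with probability at most $1/2$.

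\begin{prop}\label{prop:am}
Suppose that for some constant $\rho_0>0$, a learner with $Q/\tau\le n^{O(1)}$ guarantees $\E|\corr(g)|\ge\rho_0$ for all monotone disjunctions of $n$ variables and all distributions. Then Arthur--Merlin protocols for the inner product on $\mathbb F_2^N$ have cost $\Omega(N)$.
\end{prop}

Proving even a superlogarithmic bound of this kind for an explicit function is a long-standing problem in communication complexity \cite{GPW16}. As far as we know, it is unsolved.

\section{Computational Issues}
\label{sec:alg}

Theorem~\ref{thm:main} allows the advantage to grow polynomially with the exponent of the budget. Such growth does occur, and it can be achieved in time polynomial in the budget.

\begin{thm}\label{thm:alg}
For all integers $d\ge1$ and $k\le n$, there is a deterministic learner for $k$-votes whose number of queries, inverse tolerance and running time are $n^{O(d)}$. For every distribution, it outputs a $\pm1$-valued $g$ with
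\[
\corr(g)\ge\frac{d^2}{k+2d^2}\qquad\text{and}\qquad\Pr_\cD(g\ne f)\le8\Big(1+\frac2{\sqrt k}\Big)^{-2d}.
\]
In particular, resources $n^{O(\sqrt k\log(2/\epsilon))}$ suffice for error $\epsilon$.
\end{thm}

The algorithm resembles the predictor's side of the game in \cite{BF15}. It maintains an ensemble prediction $H$ that is bounded at every point, as in the zero box region of that paper, and it predicts with $g=\sgn(H)$. It searches each side of $g$ for a squared low-degree polynomial that gives more weight to mistakes than to correct predictions. This is an eigenvalue computation. If it finds one, it uses it to push $H$ toward the opposite sign on that side. The step keeps $H$ bounded and increases $\corr(H)$, so the search must eventually fail. At that point a Chebyshev polynomial certifies that $g$ is accurate.

\section{Related Work}
\label{sec:rel}

Correlational statistical queries were introduced by Bshouty and Feldman \cite{BsF02}. For a known distribution they are as strong as general statistical queries. For an unknown distribution, weak learnability from them is governed by the margin \cite{F08}, which excludes thresholds of exponential weight. Votes have inverse polynomial margin, so that criterion says nothing against them.

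The closest work is Feldman's lower bound for conjunctions \cite{F11}. He also chooses distributions under which the target resembles a constant function under the uniform distribution, and Lemma~\ref{lem:hedge} follows his template. In our terms, his construction has a level that tends to $1$ exponentially fast in the degree, which is why it applies only to small error. The level can be read as the norm of a hedged labeling, as in \cite{BF15}. Lemma~\ref{lem:disguise}, which drives it toward $0$, is the new ingredient.

Dagan and Feldman \cite{DaF20} prove an exponential lower bound for learning large-margin halfspaces from \emph{non-adaptive} general statistical queries. They too combine a heavy mass near the threshold with a light, spread-out component that repairs the moments. Their bound does not cover adaptive correlation queries, and with adaptive general queries the class is easy. Daniely and Feldman \cite{DF19} show that one round of correlation queries suffices for large-margin halfspaces when label-independent queries are also allowed.

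A recent constant-error lower bound of Foroughmand-Araabi and Goliaei \cite{FG26} concerns monotone DNF under the uniform distribution. It holds for general statistical queries and persists with unlabeled data. Ours concerns a class that either resource makes easy.

Several of our tools are borrowed. The use of Fourier analysis to make nearby level sets of a linear form indistinguishable goes back to work on threshold circuits \cite{GHR92}. Hiding each variable in a block is Sherstov's pattern matrix method \cite{S11}. The polynomial in Theorem~\ref{thm:alg} is a one-sided approximation to majority, of the kind Kanade and Thaler \cite{KT14} use to learn from examples. Testing squares of polynomials by an eigenvalue computation is standard in robust learning \cite{DKS18}.

\section{Conclusions and Open Problems}
\label{sec:conc}

Error rates are no substitute for unlabeled data. With a polynomial budget and $k\le n^{1-\Omega(1)}$, the best guarantee for $k$-votes is that of ERM up to a constant. Weak distribution-independent evolvability therefore does not imply evolvability to constant accuracy. We leave two questions unanswered.
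\begin{itemize}
\item The cost of constant accuracy for votes lies between $2^{\Omega(n^{2/5})}$ and $2^{\tilde O(n^{1/2})}$. What is the right exponent? Our lower bound loses a factor $\sqrt m$ because $u$ is spread over a range of order $L\sqrt m$.
\item Can conjunctions be learned to constant accuracy with a polynomial budget? By Proposition~\ref{prop:am}, a positive answer requires an Arthur--Merlin communication lower bound.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:main}}

We prove the two lemmas from the body of the paper, and then build the ensemble.

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
By (ii), $\rho|1+\psi_s|\,\nu$ is a distribution on $\cY$. Let $\cD_s$ be its image under $x$, and write $\corr_s$ for correlation with respect to $f_s$ and $\cD_s$. We regard a query as a function of $y$ by composing it with $x$. By (i), $f_s(x(y))\,|1+\psi_s(y)|=1+\psi_s(y)$. Hence
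\begin{equation}\label{eq:split}
\corr_s(\phi)=\rho\,\E_\nu[\phi]+\rho\,\E_\nu[\phi\psi_s].
\end{equation}
The oracle for $s$ answers $\rho\,\E_\nu[\phi]$ if this is within $\tau$ of $\corr_s(\phi)$, and answers $\corr_s(\phi)$ otherwise.

Fix the learner's coins, and consider the reference run in which every query $\phi$ is answered by $\rho\,\E_\nu[\phi]$. Its queries and its output $g_0$ do not depend on $s$. Draw $s$ uniformly. By (iii), Markov's inequality and a union bound, the real run departs from the reference run with probability at most $Q\beta/\tau^2$. By \eqref{eq:split} and (iii),
\[
\E_s|\corr_s(g_0)|\le\rho+\sqrt\beta.
\]
Since $|\corr_s(g)|\le1$ always, $\E_s|\corr_s(g)|\le\rho+\sqrt\beta+Q\beta/\tau^2$. Now average over the coins and choose an $s$ that does no better than the average.
\end{proof}

\subsection{Construction of the Disguise}

\begin{proof}[Proof of Lemma~\ref{lem:disguise}]
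Since $u$ is an integer,
\begin{equation}\label{eq:ell}
\ell(y):=\ind{|u|=1}-2\cdot\ind{u=0}=\frac1{2\pi}\int_{-\pi}^{\pi}(2\cos\theta-2)\,e^{i\theta u(y)}\,d\theta .
\end{equation}
For $0<|\theta|\le\pi$, let
\[
a_\theta=\E_\nu\,e^{i\theta y_1}=\frac{\sin((2L+1)\theta/2)}{(2L+1)\sin(\theta/2)}.
\]
Then $|a_\theta|\le1$. Also $|a_\theta|\le2/(L|\theta|)$, because $|\sin(\theta/2)|\ge|\theta|/\pi$. The function $\eta_\theta(t)=e^{i\theta t}-a_\theta$ has mean zero on $\{-L,\dots,L\}$ and modulus at most $2$. Expanding the product over coordinates gives
\[
e^{i\theta u(y)}=\sum_{J\subseteq[2m]}a_\theta^{\,2m-|J|}\prod_{j\in J}\eta_\theta(y_j).
\]
Let $R_\theta(y)$ be the sum of the terms with $|J|\le m$. There are at most $4^m$ of them, each of modulus at most $|a_\theta|^m2^m$. With $\theta_0=16/L\le1$, we get
\begin{equation}\label{eq:R}
|R_\theta(y)|\le(8|a_\theta|)^m\le(\theta_0/|\theta|)^m .
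\end{equation}
Define
\[
\delta(y)=\frac1{2\pi}\int_{\theta_0\le|\theta|\le\pi}(2\cos\theta-2)\big(e^{i\theta u(y)}-R_\theta(y)\big)\,d\theta .
\]
This is real, since replacing $\theta$ by $-\theta$ conjugates the integrand. Comparing with \eqref{eq:ell}, and using \eqref{eq:R}, $|2\cos\theta-2|\le\theta^2$ and $m\ge4$, we have for every $y$
\begin{equation}\label{eq:close}
|\delta(y)-\ell(y)|\le\frac1\pi\int_0^{\theta_0}\theta^2\,d\theta+\frac1\pi\int_{\theta_0}^\infty\theta^2\Big(\frac{\theta_0}{\theta}\Big)^m d\theta
=\frac{\theta_0^3}{\pi}\Big(\frac13+\frac1{m-3}\Big)\le\kappa,
\end{equation}
where $\kappa:=\theta_0^3/2=2^{11}/L^3\le1/2$. Set $\psi=\delta/\kappa$ and $\rho=1/\E_\nu|1+\psi|$. We check the required properties in turn.

\emph{Degree.} Each term of $e^{i\theta u}-R_\theta$ has $|J|>m$, so it has a mean-zero factor in a coordinate outside any given set of $m$ coordinates. Thus $\psi$ is orthogonal to every function of at most $m$ coordinates. In particular $\E_\nu\psi=0$, and so $\rho\le1$.

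\emph{Signs.} If $u\ne0$, then $\ell\ge0$, and \eqref{eq:close} gives $1+\psi\ge0$. If $u=0$, then $\ell=-2$, and \eqref{eq:close} gives $1+\psi\le2-2/\kappa\le-1/\kappa$. Hence $F\cdot(1+\psi)\ge0$, and also
\begin{equation}\label{eq:rho}
\rho\le\kappa/\Pr_\nu(u=0).
\end{equation}

\emph{Level.} Let $v=y_1+\dots+y_m$. Its variance is $mL(L+1)/3\le mL^2/2$. By Chebyshev's inequality, $v$ lies with probability at least $1/2$ in $[-L\sqrt m,L\sqrt m]$, an interval with at most $3L\sqrt m$ integers. The other half of $u$ is an independent copy of $-v$. By Cauchy--Schwarz,
\[
\Pr_\nu(u=0)=\sum_t\Pr_\nu(v=t)^2\ge\frac1{12L\sqrt m}.
\]
So \eqref{eq:rho} gives $\rho\le12\kappa L\sqrt m\le2^{15}\sqrt m/L^2$.

\emph{Second moment.} By \eqref{eq:close}, $|\psi|\le3/\kappa$, so $|\rho\psi|\le36L\sqrt m$ everywhere. Also $\E_\nu|\rho\psi|\le\rho\,\E_\nu|1+\psi|+\rho\le2$. Multiplying these bounds gives $\E_\nu[(\rho\psi)^2]\le72L\sqrt m$.
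\end{proof}

\subsection{Construction of the Ensemble}

Fix $m\ge4$, $L\ge16$ and an integer $B\ge2$. Let $\cY$ consist of the arrays $y=(y_\alpha)$ indexed by $\alpha\in[2m]\times[B]$, with entries in $\{-L,\dots,L\}$. From now on $\nu$ is uniform on $\cY$. For $s\in\cS=[B]^{2m}$, put
\[
A_s=\{(j,s_j):j\in[2m]\},\qquad\psi_s(y)=\psi(y|_{A_s}),
\]
where $\psi$ is the disguise of Lemma~\ref{lem:disguise} and $\rho$ is its level.

\begin{lem}\label{lem:votes}
There is an ensemble $x(y)$ of $8m^2L^2B^2+1$ classifiers such that, for each $s$, a vote $f_s$ over $8m^2L^2+1$ of them satisfies $f_s(x(y))=F(y|_{A_s})$ for all $y$.
\end{lem}

\begin{proof}
One classifier is the constant $-1$. The others are indexed by ordered pairs $(\alpha,\alpha')$, not necessarily distinct, and by $t\in[2L^2]$. We set $x_{\alpha,\alpha',t}(y)=1$ if $t\le L^2+y_\alpha y_{\alpha'}$, and $-1$ otherwise. Then $\sum_tx_{\alpha,\alpha',t}(y)=2y_\alpha y_{\alpha'}$. The vote $f_s$ uses the constant and all classifiers with $\alpha,\alpha'\in A_s$. Their predictions sum to $2u(y|_{A_s})^2-1$, as \eqref{eq:F} requires.
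\end{proof}

\begin{lem}\label{lem:hide}
For every $\phi:\cY\to[-1,1]$ and uniform $s$, we have $\E_s\big(\rho\,\E_\nu[\phi\psi_s]\big)^2\le72L\sqrt m\,B^{-m}$.
\end{lem}

\begin{proof}
Choose a real orthonormal basis of functions on $\{-L,\dots,L\}$ that contains the constant $1$, and expand in the product basis. Let $\phi^A$ be the part of $\phi$ spanned by the basis elements whose nonconstant factors are exactly those indexed by $A$. Then $\sum_A\|\phi^A\|^2=\|\phi\|^2\le1$, with norms in $L^2(\nu)$.

Since $\psi$ is a disguise of degree $m$, we have $\psi_s^A=0$ unless $A\subseteq A_s$ and $|A|>m$. By Cauchy--Schwarz,
\[
\big(\rho\,\E_\nu[\phi\psi_s]\big)^2\le\|\rho\psi\|^2\sum_{A\subseteq A_s,\ |A|>m}\|\phi^A\|^2 .
\]
A fixed $A$ lies in $A_s$ with probability at most $B^{-|A|}$. Averaging over $s$ and applying Lemma~\ref{lem:disguise} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
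Let $m=\lceil12d\rceil$, so that $12\le m\le13d$. Let $L$ be the largest integer with $8m^2L^2<k$. If $L<16$, then $k\le2048m^2$, and the claim follows from $V\le1$ for a large enough $C$. So assume $L\ge16$. Then $k\le8m^2(L+1)^2\le16m^2L^2$, and Lemma~\ref{lem:disguise} gives
\[
\rho\le2^{19}m^{5/2}/k.
\]
Let $B=\lfloor\sqrt{n/k}\rfloor$. Since $n\ge4k$, we have $B\ge2$ and $B\ge(n/k)^{1/4}$. Therefore
\[
B^m\ge(n/k)^{3d}\ge(Qk/\tau)^3 .
\]
The ensemble of Lemma~\ref{lem:votes} has at most $B^2k\le n$ classifiers, and we pad it to $n$ with constants. Each $f_s$ is a $k$-vote.

Conditions (i) and (ii) of Lemma~\ref{lem:hedge} hold because $\psi$ is a disguise of $F$. Since $72L\sqrt m\le8m^2L^2<k$, the bound in Lemma~\ref{lem:hide} is at most $kB^{-m}\le\tau^2/(Qk^2)$. So condition (iii) holds with $\beta=\tau^2/(Qk^2)$, and
\[
V\le\rho+\frac1k+\frac1{k^2}\le\frac{2^{19}(13d)^{5/2}+2}{k}.\qedhere
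\]
\end{proof}

\section{Miscellaneous Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:evolve}]
When the process names a classifier $\phi$, it receives a fresh bit that equals $1$ with probability $\frac12(1+\corr(\phi))$. A learner can query $\phi$ with tolerance $\tau=1/(kT)$, clip the answer to $[-1,1]$, and generate the bit itself. Each step can be coupled with the real one except with probability $\tau/2$. So for some $k$-vote and distribution, the process has
\[
\E|\corr(g)|\le V\big(n,k,T,1/(kT)\big)+\frac1{2k}.
\]
For polynomial $T$ and $k\le n^{1-c}$, this is $O(1/k)$ by Theorem~\ref{thm:main}. A process that reaches error $0.49$ with probability $0.01$ has $\E|\corr(g)|\ge0.0002$. With $k=\lfloor n/4\rfloor$, Theorem~\ref{thm:main} then forces $k^2T^2\ge2^{\Omega(n^{2/5})}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\chi_I(x)=\prod_{i\in I}x_i$ range over the $W\le(n+1)^d$ monomials with $|I|\le d$. For $v\in\RR^W$ put $p_v=\sum_Iv_I\chi_I$, so that $p_v(x)^2\le W\|v\|^2$ for all $x$. Let $\lambda=1/(8k\cdot36^d)$. Start with $H=0$ and repeat the following steps.
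\begin{enumerate}
\item Let $g=\sgn(H)$. For $b\in\{-1,1\}$, define the symmetric matrix
\[
M_b[I,J]=\corr\big(b\cdot\ind{g=b}\,\chi_I\chi_J\big).
\]
Query its entries with tolerance $\lambda/W$. This gives a symmetric $\hat M_b$ within $\lambda$ of $M_b$ in operator norm.
\item By an approximate eigenvector computation, either find $b$ and $v$ with $\|v\|\le1$ and $v^\top\hat M_bv\le-2\lambda$, or verify that neither $\hat M_b$ has an eigenvalue below $-3\lambda$.
\item In the first case, replace $H$ by $H-b\cdot\ind{g=b}\,p_v^2$. In the second case, output $g$.
\end{enumerate}

\emph{Termination.} We claim that $|H|\le W$ everywhere at all times. An update changes $H$ only where $g=b$. There it subtracts a number in $[0,W]$ from $bH\in[0,W]$, which preserves the claim. The update increases $\corr(H)$ by $-v^\top M_bv\ge\lambda$. Since $\corr(H)$ starts at $0$ and never exceeds $W$, there are at most $W/\lambda=n^{O(d)}$ updates. Every query, and the output, can be evaluated at a point in time $n^{O(d)}$ by replaying them.

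\emph{Accuracy.} At the end, $v^\top M_bv\ge-4\lambda\|v\|^2$ for all $v$ and both $b$. Let $T_d$ be the Chebyshev polynomial of degree $d$, let $w(x)=\sum_{i\in S}x_i$, and put
\[
P_b(x)=T_d\Big(1+\frac{1-b\,w(x)}{k}\Big),\qquad\Lambda=T_d(1+2/k)^2 .
\]
Where $f=b$, the argument of $T_d$ lies in $[0,1]$, so $P_b^2\le1$. Where $f\ne b$, it lies in $[1+2/k,3]$, so $\Lambda\le P_b^2\le36^d$. On the cube, $P_b=p_v$ for some $v$, and $\|v\|^2\le36^d$ by Parseval's identity. Hence
\[
-\frac1{2k}\le v^\top M_bv=\E_\cD\big[bf\cdot\ind{g=b}\,P_b^2\big]\le\Pr_\cD(g=b,f=b)-\Lambda\Pr_\cD(g=b,f\ne b).
\]
Summing over $b$ and rearranging gives
\[
\Pr_\cD(g\ne f)\le\frac{1+1/k}{1+\Lambda}.
\]For $t\ge0$, we have $T_d(1+t)\ge1+d^2t$ and $T_d(1+t)\ge\frac12(1+\sqrt{2t})^d$. The first inequality gives $\Lambda\ge1+4d^2/k$, and so
\[
\corr(g)=1-2\Pr_\cD(g\ne f)\ge\frac{2d^2-1}{k+2d^2}\ge\frac{d^2}{k+2d^2}.
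\]
The second gives $\Pr_\cD(g\ne f)\le2/\Lambda\le8(1+2/\sqrt k)^{-2d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:am}]
Take a protocol of cost $c$. By averaging, some union $U$ of at most $2^c$ rectangles covers every pair $(s,y)$ with $\langle s,y\rangle=1$, and at most half of the pairs with $s\ne0$ and $\langle s,y\rangle=0$. Let $U_s=\{y:(s,y)\in U\}$. By Markov's inequality, there is a set $\cS$, containing at least a third of the nonzero $s$, on which $U_s$ has density at most $\frac12+\frac12\cdot\frac34=\frac78$.

Fix constants $K=\lceil2/\rho_0\rceil$ and $r$ with $(7/8)^r\le1/(2K)$. Let $\nu$ be uniform on arrays $y=(y_{j,l})_{j\in[K],\,l\in[r]}$ with entries in $\mathbb F_2^N$. For $s\in\cS$, let $E_{s,j}$ be the event that $y_{j,l}\in U_s$ for all $l$. Let $f_s=1$ exactly when some $E_{s,j}$ holds. Then $\Pr_\nu(f_s=-1)\ge1/2$.

Introduce one classifier for each $j$ and each $r$-tuple of rectangles. It predicts $1$ when every $y_{j,l}$ lies in the second side of the $l$th rectangle. After padding, there are $n=K\lceil2^{cr}\rceil$ classifiers. The target $f_s$ is the disjunction of those whose rectangles all contain $s$ in their first side.

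Now define
\[
\xi_{s,j}=\prod_{l=1}^r\big(1-(-1)^{\langle s,y_{j,l}\rangle}\big)-1,\qquad
\zeta_s=\sum_{j=1}^K\xi_{s,j}\prod_{j'\ne j}\ind{E_{s,j'}\text{ fails}}.
\]
Each $\xi_{s,j}$ has mean zero, is at least $-1$, and equals $-1$ when $E_{s,j}$ fails. By independence, $\E_\nu\zeta_s=0$. If none of the events holds, then $\zeta_s=-K$. If exactly one holds, then $\zeta_s\ge-1$. If more hold, then $\zeta_s=0$. So for every $t\in[1/K,1]$, we have $f_s\cdot(1+t\zeta_s)\ge0$ and
\[
\E_\nu|1+t\zeta_s|=1+2(tK-1)\Pr_\nu(f_s=-1).
\]
This is $1$ at $t=1/K$ and at least $K$ at $t=1$. Choose $t_s$ to make it $K$. Then $\psi_s=t_s\zeta_s$ satisfies conditions (i) and (ii) of Lemma~\ref{lem:hedge} with $\rho=1/K\le\rho_0/2$.

For (iii), fix $j$. The functions $\xi_{s,j}$, for $s\in\cS$, involve disjoint sets of characters. They are therefore orthogonal, and each has squared norm $2^r-1$. Let $\E_j$ denote expectation over row $j$ of $y$ alone. By Bessel's inequality, $\sum_s(\E_j[\phi\,\xi_{s,j}])^2\le2^r$ for every value of the other rows. The factor multiplying $\xi_{s,j}$ in $\zeta_s$ lies in $[0,1]$ and does not depend on row $j$. By Cauchy--Schwarz,
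\[
\E_s\big(\rho\,\E_\nu[\phi\psi_s]\big)^2\le\frac1K\sum_{j=1}^K\E_s\E_\nu\big(\E_j[\phi\,\xi_{s,j}]\big)^2\le\frac{2^r}{|\cS|}=:\beta=O(2^{-N}).
\]
Lemma~\ref{lem:hedge} now gives $\rho_0/2\le\sqrt\beta+Q\beta/\tau^2$, so $Q/\tau^2=\Omega(2^N)$. Since $Q/\tau^2\le n^{O(1)}=2^{O(c+1)}$, we conclude that $c=\Omega(N)$.
\end{proof}

\end{document}
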